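# Double Online Gradient Descent without Duality

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Meta Regret Bound

## Abstract

A learner facing many small tasks can use the earlier ones to calibrate the algorithm it runs on the later ones. **Double Online Gradient Descent** (2OGD) does this by learning the mean and the variances of a Gaussian prior, which act as a starting point and as coordinate-wise step sizes. Its meta regret bound is the main theorem of Meunier (2020). The original proof goes through Fenchel-Rockafellar duality, two dual gap bounds and approximate subgradients.

We give a self-contained proof made of two telescoping sums and one completed square. The regret on a task is bounded, up to an explicit remainder, by an **affine function** of the prior parameters, and 2OGD is exactly gradient descent on these functions. We recover the theorem with its original tuning and explicit constants. With another tuning, the same computation removes the assumption on the learned variances and gives a bound of the form that the thesis left open.

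## Mathematical Notations

| Symbol | Meaning |
|---|---|
| $T$, $n$, $d$ | number of tasks, rounds per task, dimension |
| $\lVert\cdot\rVert$, $\langle\cdot,\cdot\rangle$ | Euclidean norm and inner product |
| $1_d$ | vector of ones in $\mathbb R^d$ |
| $xy$, $x^2$, $x\le y$ | coordinate-wise product, square and order |

# 1 Introduction

In **Online-Within-Online Meta Learning**, both the tasks and the observations inside each task arrive sequentially. A within-task algorithm makes the predictions, and a meta algorithm adjusts its parameters between tasks. Denevi et al. (2019a,b) designed such methods that never store a dataset. Their meta loss is the minimum of a regularised empirical risk. Since this minimum is never computed, they use a dual problem to certify that the meta update follows an approximate subgradient.

Meunier (2020), called *the thesis* below, extended this approach to Gaussian priors and proved a regret bound for 2OGD (Theorem 4.1 there). That proof is the only one we know. It uses strong duality, a general dual gap theorem quoted from Denevi et al. (2019b) and applied at both levels, the construction of $\epsilon$-subgradients, and the joint convexity of the regulariser.

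A second line of work runs the meta algorithm directly on within-task regret bounds (Khodak et al., 2019; Meunier and Alquier, 2021). These methods work on bounded domains and, in their basic form, solve an optimisation problem after each task. Their guarantees do not apply to 2OGD. Closest to our argument is Denevi et al. (2020), who linearise the losses and pass sums of subgradients to a meta learner, in order to learn the bias of a different, parameter-free algorithm.

Our aim is to show that linearisation handles the variances as well as the mean, so that the analysis of 2OGD needs no duality. The individual tools are classical. Bounding the linear loss of gradient descent by a quadratic in the sum of the gradients appears in Streeter and McMahan (2012); see also McMahan and Orabona (2014), and Nesterov (2009) for decreasing steps. The telescoping at the meta level is due to Zinkevich (2003). What we add is the observation that these two computations fit together exactly for 2OGD, and a shift of the comparison variance that absorbs the large part of the meta gradients.

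## 1.1 Notations for Online Meta Learning

At round $i\le n$ of task $t\le T$, the learner predicts $m_{t,i}\in\mathbb R^d$, pays $\ell_{t,i}(m_{t,i})$ and receives a subgradient $\alpha_{t,i}\in\partial\ell_{t,i}(m_{t,i})$. Throughout, the losses $\ell_{t,i}:\mathbb R^d\to\mathbb R$ are **convex and $L$-Lipschitz** with $L>0$, so that $\|\alpha_{t,i}\|\le L$.

For comparators $u=(u_1,\dots,u_T)\in(\mathbb R^d)^T$, we write

$$
\mathcal R(u)=\sum_{t=1}^T\sum_{i=1}^n\big(\ell_{t,i}(m_{t,i})-\ell_{t,i}(u_t)\big),\qquad
\bar u=\frac1T\sum_{t=1}^T u_t,\qquad
\sigma^2=\frac1T\sum_{t=1}^T\|u_t-\bar u\|^2 .
$$

When each $u_t$ minimises the total loss of task $t$, $\mathcal R(u)$ is the **meta regret** $\mathcal R_{meta}$.

## 1.2 Outline

Section 2 recalls the algorithm, proves one inequality for each of its two levels, and adds them to obtain the theorem. Section 3 concludes. Appendix A, which the proof does not use, explains why the bound requires a relation between $n$ and $T$.

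# 2 A Direct Analysis in the Gaussian Mean Field Setting

## 2.1 Setting

Fix $\lambda,\eta,s>0$ and put $\gamma=s^2/\eta$. The prior for task $t$ has parameter $\theta_t=(\mu_t,v_t)\in\mathbb R^d\times\mathbb R_+^d$, with $\theta_1=(0,s^21_d)$. The within-task algorithm predicts

$$
m_{t,1}=\mu_t,\qquad m_{t,i+1}=\mu_t-\frac{v_t}{\lambda i}\sum_{j=1}^i\alpha_{t,j}. \tag{2.1}
$$

At the end of the task, the meta algorithm computes

$$
g_t=\frac1n\sum_{i=1}^n\alpha_{t,i},\qquad
\nabla_t=\Big(g_t,\ \lambda1_d-\frac{g_t^2}{2\lambda}\Big),\qquad
\theta_{t+1}=\Pi(\theta_t-\gamma\nabla_t), \tag{2.2}
$$

where $\Pi$ replaces any negative variance by zero.

**Comments on the algorithm.** These are Algorithms 5 and 6 of the thesis, the first written in closed form. The thesis has no $\Pi$, but its algorithm and assumptions require the variances to stay positive. On every such run $\Pi$ does nothing, so our results cover the original algorithm whenever it is defined.

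## 2.2 Within-task Algorithm

We first bound the regret on one task in terms of the vector $\nabla_t$ that the meta algorithm uses. Set

$$
h=2+\log n,\qquad \kappa=\frac{L^2h}{2\lambda}-n\lambda .
$$

**Proposition 2.1** (Affine bound for one task)**.** *For every task $t$ and every $u_t\in\mathbb R^d$,*

$$
\sum_{i=1}^n\big(\ell_{t,i}(m_{t,i})-\ell_{t,i}(u_t)\big)\le n\big(\langle\nabla_t,\theta_t\rangle-\langle g_t,u_t\rangle\big)+\kappa\|v_t\|_\infty .
$$

*Proof.* We drop the index $t$. Let $S_i=\alpha_1+\dots+\alpha_i$, with $S_0=0$, and let $k_i=\max(i,1)$. Then (2.1) reads $\mu-m_i=vS_{i-1}/(\lambda k_{i-1})$ for all $i\ge1$. Since $k_i\ge k_{i-1}$,

$$
\frac{S_i^2}{k_i}-\frac{S_{i-1}^2}{k_{i-1}}\le\frac{S_i^2-S_{i-1}^2}{k_{i-1}}=\frac{2\alpha_iS_{i-1}+\alpha_i^2}{k_{i-1}} .
$$

Take the inner product with $v/(2\lambda)\ge0$ and sum over $i$. Using $S_n=ng$, $\langle v,\alpha_i^2\rangle\le L^2\|v\|_\infty$ and $\sum_{i=1}^n1/k_{i-1}\le h$, we get

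$$
\frac n{2\lambda}\langle v,g^2\rangle\le n\langle g,\mu\rangle-\sum_{i=1}^n\langle\alpha_i,m_i\rangle+\frac{L^2h}{2\lambda}\|v\|_\infty .
$$

Now $\langle\nabla,\theta\rangle=\langle g,\mu\rangle-\frac1{2\lambda}\langle v,g^2\rangle+\lambda\|v\|_1$ and $\|v\|_1\ge\|v\|_\infty$. Hence

$$
\sum_{i=1}^n\langle\alpha_i,m_i\rangle\le n\langle\nabla,\theta\rangle+\kappa\|v\|_\infty .
$$

The claim follows from convexity, which gives $\ell_i(m_i)-\ell_i(u)\le\langle\alpha_i,m_i-u\rangle$. □

## 2.3 Meta Algorithm

The update (2.2) is gradient descent, with exact gradients, on the linear functions $\langle\nabla_t,\cdot\rangle$. Set $c=\gamma L^2/(4\lambda)$.

**Proposition 2.2** (Sum of the affine bounds)**.** *For all comparators $u$ and all $w>0$, the sum $\sum_{t}\big(\langle\nabla_t,\theta_t\rangle-\langle g_t,u_t\rangle\big)$ is at most*

$$
B(w):=T\lambda\Big(\frac{\sigma^2}{2w}+dw\Big)+\frac{\|\bar u\|^2+d(w+c-s^2)^2}{2\gamma}+\frac{Td\gamma}4(L^2+2\lambda^2).
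$$

*Proof.* Let $\theta=(\bar u,(w+c)1_d)$. Its variances are positive, so $\Pi$ does not increase the distance to $\theta$. Expanding $\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\gamma\nabla_t-\theta\|^2$ and summing over $t$ gives

$$
\sum_{t=1}^T\langle\nabla_t,\theta_t\rangle\le\frac{\|\theta-\theta_1\|^2}{2\gamma}+\sum_{t=1}^T\Big(\langle\nabla_t,\theta\rangle+\frac\gamma2\|\nabla_t\|^2\Big). \tag{2.3}
$$

By the definition of $\nabla_t$, and since $\|g_t^2\|\le L\|g_t\|$,

$$
\begin{aligned}
\langle\nabla_t,\theta\rangle&=\langle g_t,\bar u\rangle+d\lambda(w+c)-\frac{w+c}{2\lambda}\|g_t\|^2,\\
\frac\gamma2\|\nabla_t\|^2&=\frac\gamma2\Big(d\lambda^2+\frac{\|g_t^2\|^2}{4\lambda^2}\Big)\le\frac{d\gamma\lambda^2}2+\frac c{2\lambda}\|g_t\|^2 .
\end{aligned}
$$

When we add these lines, the terms in $c\|g_t\|^2$ cancel. Completing the square gives $\langle g_t,\bar u-u_t\rangle-\frac w{2\lambda}\|g_t\|^2\le\frac\lambda{2w}\|\bar u-u_t\|^2$, so

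$$
\langle\nabla_t,\theta\rangle+\frac\gamma2\|\nabla_t\|^2\le\langle g_t,u_t\rangle+\lambda\Big(\frac{\|u_t-\bar u\|^2}{2w}+dw\Big)+\frac{d\gamma}4(L^2+2\lambda^2).
$$

Substituting this in (2.3) proves the claim. □

## 2.4 Regret Bound

Together, the two propositions give, for all values of the parameters and all $w>0$,

$$
\boxed{\ \mathcal R(u)\le nB(w)+\kappa\sum_{t=1}^T\|v_t\|_\infty .\ } \tag{2.4}
$$

It remains to substitute $\lambda$ and $\eta$. We treat two tunings at once. The first is the one used in the thesis.

- **(A)** $\lambda=\max\big(T^{-1/4},\sqrt{\log(n)/n}\big)$ and $\eta=\sqrt T/\lambda$, for any $n\ge2$ and $T\ge1$.
- **(B)** $\lambda=\sqrt{\log(n)/n}$ and $\eta=\sqrt T$, for $2\le n\le T$.

**Theorem 2.1** (Regret bound for 2OGD; Meunier (2020), Theorem 4.1)**.** *Assume that $\sum_{t=1}^T\|v_t\|_\infty\le KT$, and set*

$$
C_1=\frac d{s^2},\qquad C_2=d,\qquad C_3=\frac{ds^2}2(4+L^2+L^4)+2KL^2 .
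$$

*Under either tuning, for all comparators $u$ and all $\bar v>0$,*

$$
\mathcal R(u)\le C_1n\eta\big(\|\bar u\|^2+\bar v^2\big)+C_2nT\lambda\Big(\frac{\sigma^2}{\bar v}+\bar v\Big)+C_3nT\lambda . \tag{2.5}
$$

*In particular, under (A) when $n/\log n\le\sqrt T$, and always under (B),*

$$
\mathcal R(u)\le C_1nT^{3/4}\big(\|\bar u\|^2+\bar v^2\big)+C_2T\sqrt{n\log n}\,\Big(\frac{\sigma^2}{\bar v}+\bar v\Big)+C_3T\sqrt{n\log n}. \tag{2.6}
$$

*In these two cases, if each $u_t$ minimises the total loss of its task,*

$$
\mathcal R_{meta}\le O(nT^{3/4})+O(T\sqrt{n\log n})+\sigma^2\,O(T\sqrt{n\log n}), \tag{2.7}
$$

*where, as in the thesis, the first constant depends on $\|\bar u\|$.*

*Proof.* Both tunings satisfy $\log(n)/n\le\lambda^2\le1$, $\ \lambda\sqrt T\ge1/2$ and $\sqrt T\le\eta\le T^{3/4}$. Also $h\le4\log n$ for $n\ge2$. Therefore

$$
\gamma\le2s^2\lambda,\qquad \frac{c^2}\gamma=\frac{\gamma L^4}{16\lambda^2}\le\frac{s^2L^4}2T\lambda,\qquad \kappa\le2L^2n\lambda .
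$$

The last term of (2.4) is thus at most $2KL^2nT\lambda$. Take $w=s^2+\bar v$ and use $(\bar v+c)^2\le2\bar v^2+2c^2$:

$$
B(w)\le T\lambda\Big(\frac{\sigma^2}{2\bar v}+d\bar v+ds^2\Big)+\frac\eta{2s^2}\big(\|\bar u\|^2+2d\bar v^2\big)+\frac{ds^2}2(L^4+L^2+2)\,T\lambda .
$$

This proves (2.5). In the two cases listed, $nT\lambda=T\sqrt{n\log n}$, which gives (2.6). Taking $\bar v=1$ gives (2.7). □

**Comments on the bound.** Inequalities (2.6) and (2.7) are (4.15) and (4.16) of the thesis. There they are derived in a regime written $n\ll T$, which serves to replace $\max(nT^{3/4},T\sqrt{n\log n})$ by its second argument. This amounts to $n/\log n=O(\sqrt T)$. Under (A) that maximum equals $nT\lambda$, so (2.5) covers the whole of this regime, with the implied constant entering $C_2$ and $C_3$. Tuning (B) extends the statement to every $2\le n\le T$. Appendix A shows that the range for (A) cannot be enlarged, and that no tuning gives (2.6) for all $n$ and $T$.

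The assumption on $\sum_t\|v_t\|_\infty$ concerns the trajectory of the algorithm, and it is only used for the last term of (2.4). Choosing $\lambda$ so that $\kappa=0$ removes it.

**Corollary 2.1** (No assumption on the variances)**.** *Let $n\le T$, and run (2.1)–(2.2) with $\lambda=L\sqrt{h/(2n)}$ and $\eta=\sqrt T$. For all comparators $u$,*

$$
\mathcal R(u)\le\sigma LT\sqrt{dn(2+\log n)}+n\sqrt T\,\Big(\frac{\|\bar u\|^2+\sigma^2}{2s^2}+ds^2(1+L^2)\Big).
$$

*Proof.* Here $\kappa=0$, $\lambda\le L$ and $c\le s^2L/4$. Take $w=\sigma/\sqrt{2d}$ in (2.4), or let $w\downarrow0$ if $\sigma=0$. The first term of $nB(w)$ becomes $\sigma LT\sqrt{dnh}$. In the second, $d(w+c-s^2)^2\le\sigma^2+2ds^4(1+L^2/16)$. The third is at most $\frac34ds^2L^2n\sqrt T$. □

# 3 Conclusion

The regret bound for 2OGD follows from expanding one square within the tasks and one across them. The vector $\nabla_t$ was introduced as an approximate subgradient of an implicitly defined meta loss. It is also the exact gradient of an explicit affine bound, and this is why the dual problems can be dispensed with.

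The conclusion of the thesis asks for a bound of the form $S\times O(f(n,T))+O(n\sqrt T)$, where $S$ vanishes as the tasks become similar. For bounded comparators and $n\le T$, Corollary 2.1 provides one with $S=\sigma$, for 2OGD with its variances clipped at zero. Similarity-dependent bounds were already known for the different algorithms of Khodak et al. (2019) and Meunier and Alquier (2021), and we do not claim optimal rates. Our argument uses the explicit Gaussian updates, and makes no claim about the abstract regularisers of Chapter 3 of the thesis.

# Appendix A: Technical Results

In both examples $d=1$, $s$ is fixed, and the assumption on the variances holds with $K=s^2$. We say that (2.6) *fails* if no constants $C_1,C_2,C_3$ independent of $n$ and $T$ make it true.

**Proposition A.1** (Range of the original tuning)**.** *Under (A), inequality (2.6) fails along any sequence with $T$ even and $n/(\sqrt T\log n)\to\infty$.*

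*Proof.* Eventually $\lambda=T^{-1/4}$, and $\gamma\lambda\le s^2$. Take $u_t=4s^2(-1)^{t+1}$ and the $\sqrt2$-Lipschitz losses $\ell_{t,i}(m)=\sqrt2\lambda|m-u_t|$.

By induction, $v_t=s^2$, and $\mu_t$ equals $0$ for odd $t$ and $\sqrt2\gamma\lambda$ for even $t$. Indeed, these values give $|m_{t,i}|\le2\sqrt2s^2<3s^2$. So every subgradient in task $t$ equals $\sqrt2\lambda(-1)^t$, and the variance component of $\nabla_t$ is zero.

Hence $\mathcal R(u)\ge s^2nT^{3/4}$. Since $\bar u=0$, the right side of (2.6) is $(C_1\bar v^2+o(1))\,nT^{3/4}$ for fixed $\bar v$. A small $\bar v$ gives a contradiction. □

**Proposition A.2** (A relation between $n$ and $T$ is necessary)**.** *For $T=2$ and $n\to\infty$, inequality (2.6) fails for every choice of $\lambda$ and $\eta$ as functions of $n$.*

*Proof.* Suppose that (2.6) holds for $L=1$. Let all losses of the first task be zero. Then $\mu_2=0$ and $v_2\le s^2$, and every prediction in the second task lies in $[-a,a]$, where $a=v_2/\lambda$.

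First take $\ell_{2,1}(m)=|m+1|$, $\ell_{2,2}(m)=|m|$ and the remaining losses zero. Then $\mathcal R(0,0)=a$, so letting $\bar v\downarrow0$ in (2.6) gives $a=O(\sqrt{n\log n})$.

Now take instead $\ell_{2,i}(m)=|m-b|$ for all $i$, with $b=n^{2/3}$. Then $\mathcal R(-b,b)\ge n(b-a)\sim n^{5/3}$. With $\bar v=n^{1/4}$, the right side of (2.6) is $O(n^{19/12}\sqrt{\log n})=o(n^{5/3})$, a contradiction. □
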